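\documentclass{llncs}
\usepackage{amssymb, amsmath}
\usepackage{stmaryrd}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\her}{\widehat{er}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}

\begin{document}
\pagestyle{headings}
\title{A Short Proof of the Multi-task and Lifelong Bounds for Learning Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Pentina and Ben-David proved margin bounds for learning a kernel from a family
of finite pseudodimension, in the multi-task and in the lifelong setting.
We give a short proof of both bounds.
It rests on a consequence of the minimax theorem: if two Gram matrices are close
on average, then so are the predictors they generate.
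One cover of the kernel family, built on the observed data, and one deviation
inequality then serve both settings.
The only results used without proof are Sauer's lemma and the
finite-dimensional minimax theorem.
The bounds obtained imply the original ones, including their constants.
\end{abstract}

\section{Introduction}

A large margin classifier is only as good as its kernel, and choosing the kernel
from data costs training examples.
When many tasks can use the same kernel, one expects them to share this cost.
Pentina and Ben-David~\cite{PB} proved that they do, for every bounded kernel
family of finite pseudodimension.
Their paper has two main theorems.
Theorem~3 covers the multi-task setting, where the error is averaged over the
observed tasks.
Theorem~5 covers the lifelong setting, where it is measured on a new random task.

Their proof has several layers.
The multi-task bound uses a uniform cover of the predictors, which is assembled
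from a cover of the Gram matrices, a perturbation inequality for matrix square
roots, and the covering bound in terms of fat-shattering
dimension~\cite{Alon,Anthony}.
The lifelong bound adds a second cover, in a metric that depends on the unknown
task distributions.
This cover needs an auxiliary uniform convergence theorem to bound its size, a
lemma to convert it into a statement about errors, and a symmetrization argument
of its own.

In this note we prove both theorems from a single cover.
We compare kernels by the \emph{average} difference of their Gram matrix entries
on the data, and a three-line duality argument transfers this comparison to the
predictors (Lemma~\ref{lem:dual}).
We then apply one deviation inequality twice.
In the multi-task setting an observation is an example, and in the lifelong
setting it is a whole training set.
Matrix square roots, fat-shattering dimension, covers of the predictors and
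distribution-dependent covers are not needed.

\subsection{Related previous work}

\noindent\textbf{Multi-task and Lifelong Learning.}
The model of a task environment is due to Baxter~\cite{Baxter}.
The closest work is~\cite{PB}, and we know of no other proof of its bounds.
For the lifelong setting we borrow the idea of regarding the training sets as
i.i.d.\ observations and the minimal empirical loss as a function of them.
It is used by Maurer~\cite{Maurer}, by Maurer, Pontil and
Romera-Paredes~\cite{MPR16} and by Aliakbarpour et al.~\cite{Aliakbarpour}, for
other classes of representations.

\noindent\textbf{Multiple Kernel Learning.}
Srebro and Ben-David~\cite{Srebro} introduced the pseudodimension of a kernel
family and the plan of approximating the kernel first and the predictor second.
Lemma~\ref{lem:dual} is an averaged counterpart of their matrix square root
argument; its proof is the classical comparison of convex sets by their support
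functions.
Ying and Campbell~\cite{Ying} also cover the kernels in an averaged empirical
metric, but their bound multiplies the pseudodimension by the margin term.
Lemma~\ref{lem:cover} is the packing argument of Dudley~\cite{Dudley} and
Pollard~\cite{Pollard}.
Lemma~\ref{lem:dev} is a variant of the known bound on the Rademacher average of
a finite union, which was applied to kernel and dictionary learning
in~\cite{MPR14}; see also~\cite{Hussain}.
The treatment of a fixed kernel is that of~\cite{BM,KP}.
Our contribution is to observe that Lemma~\ref{lem:dual} reduces both theorems
of~\cite{PB} to these standard arguments.

Section~\ref{sec:prel} contains the notation and the three lemmas.
Sections~\ref{sec:mt} and~\ref{sec:ll} prove the multi-task and the lifelong
bound, and each then recovers the corresponding statement of~\cite{PB}.

\section{Preliminaries}
\label{sec:prel}

\subsection{Formal Setup}

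The data $z=(\bz_1,\dots,\bz_n)$ consist of $n$ independent training sets.
The set $\bz_i=((x_{ij},y_{ij}))_{j=1}^m$ is drawn i.i.d.\ from a distribution
$P_i$ on $X\times\{-1,1\}$, and $\bx_i=(x_{i1},\dots,x_{im})$ lists its inputs.
A kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$ defines the predictors
\[
\cF_K=\{x\mapsto\langle w,\phi(x)\rangle:\ \|w\|\le1\}.
\]
We fix a family $\cK$ of kernels with $K(x,x)\le B$ for all $x$, and hence
$|K(x,x')|\le B$.
We also fix a margin $\gamma>0$ and write
\[
R=B/\gamma^2 .
\]
For a predictor $h$ let $er_P(h)=P\{yh(x)\le0\}$ and
$er^\gamma_P(h)=P\{yh(x)<\gamma\}$, and let $\her^\gamma_{\bz_i}(h)$ be the
fraction of examples in $\bz_i$ with $yh(x)<\gamma$.
Unlike~\cite{PB}, we count $yh(x)=0$ as an error, which only strengthens the
results.

In the \emph{multi-task} setting $P_1,\dots,P_n$ are fixed.
For $\bh=(h_1,\dots,h_n)$ in $\mathbb{H}^n=\bigcup_{K\in\cK}\cF_K^n$ we put
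\[
er(\bh)=\frac1n\sum_{i=1}^n er_{P_i}(h_i),\qquad
\her^\gamma_z(\bh)=\frac1n\sum_{i=1}^n\her^\gamma_{\bz_i}(h_i).
\]
In the \emph{lifelong} setting $P_1,\dots,P_n$ are drawn i.i.d.\ from an
environment $Q$, and
\[
er(\cF_K)=\E_{P\sim Q}\inf_{h\in\cF_K}er_P(h),\qquad
\her^\gamma_z(\cF_K)=\frac1n\sum_{i=1}^n\inf_{h\in\cF_K}\her^\gamma_{\bz_i}(h).
\]
Replacing $er_P$ by $er^{2\gamma}_P$ defines $er^{2\gamma}(\bh)$ and
$er^{2\gamma}(\cF_K)$.

In both settings the goal is to show that
$er^{2\gamma}+\epsilon\ge\her^\gamma_z\ge er-\epsilon$ uniformly, with high
probability.
This holds with certainty if $\epsilon\ge1$.
It also does if $R<1$, because then $|h|\le\sqrt B<\gamma$ and all margin errors
equal~$1$.
So we assume $0<\epsilon<1$ and $R\ge1$.
Logarithms are natural and, as in~\cite{PB}, the suprema and infima that occur
are taken to be measurable.

\subsection{Covering numbers and Pseudodimensions}

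\begin{definition}
The pseudodimension $d$ of $\cK$ is the VC dimension of the class of indicators
$(x,x',t)\mapsto\ind{K(x,x')>t}$, $K\in\cK$.
\end{definition}
We assume $1\le d<\infty$.
By Sauer's lemma~\cite{Sauer,Anthony}, these indicators produce at most
$(es/d)^d$ patterns on any $s\ge d$ triples.

For $\bx\in X^m$ let $h(\bx)\in\mathbb{R}^m$ be the vector of values of $h$ and
let $K_\bx$ be the Gram matrix of $K$.
By the Cauchy--Schwarz inequality, for every $u\in\mathbb{R}^m$,
\begin{equation}
\max_{h\in\cF_K}u^\top h(\bx)=\Big\|\sum_{j=1}^m u_j\phi(x_j)\Big\|
=\sqrt{u^\top K_\bx u}.
\label{eq:support}
\end{equation}
We measure the distance between two kernels on $\bx$ by
\[
\Delta_\bx(K,\tilde K)=\frac1{m^2}\sum_{j,k=1}^m|K(x_j,x_k)-\tilde K(x_j,x_k)|.
\]

\begin{lemma}
\label{lem:dual}
For any kernels $K,\tilde K$, any $\bx\in X^m$ and any $h\in\cF_K$ there is
$\tilde h\in\cF_{\tilde K}$ with
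\[
\frac1m\sum_{j=1}^m|h(x_j)-\tilde h(x_j)|\le\sqrt{\Delta_\bx(K,\tilde K)}.
\]
\end{lemma}
\begin{proof}
The left side is the maximum of $u^\top(h(\bx)-\tilde h(\bx))$ over
$u\in U=[-\frac1m,\frac1m]^m$.
The vectors $\tilde h(\bx)$ form a compact convex set, a linear image of the unit
ball in the span of $m$ feature vectors.
The minimax theorem~\cite{Sion} says that $\min$ and $\max$ commute for a
bi-affine function on a product of two compact convex subsets of $\mathbb{R}^m$.
Together with~\eqref{eq:support} it gives
\begin{align*}
\min_{\tilde h\in\cF_{\tilde K}}\max_{u\in U}u^\top\big(h(\bx)-\tilde h(\bx)\big)
&=\max_{u\in U}\Big(u^\top h(\bx)-\sqrt{u^\top\tilde K_\bx u}\Big)\\
&\le\max_{u\in U}\Big(\sqrt{u^\top K_\bx u}-\sqrt{u^\top\tilde K_\bx u}\Big)\\
&\le\max_{u\in U}\sqrt{|u^\top(K_\bx-\tilde K_\bx)u|}
\le\sqrt{\Delta_\bx(K,\tilde K)}.
\end{align*}
\qed
\end{proof}

In this distance $\cK$ has a cover whose size depends on neither $n$ nor $m$.

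\begin{lemma}
\label{lem:cover}
Let $\bx_1,\dots,\bx_n\in X^m$, $\Delta=\frac1n\sum_i\Delta_{\bx_i}$ and
$0<\eta\le B$.
There is a set $\tilde\cK\subset\cK$ of at most $(10B/\eta)^{2d}$ kernels such
that every $K\in\cK$ satisfies $\Delta(K,\tilde K)\le\eta$ for some
$\tilde K\in\tilde\cK$.
\end{lemma}
\begin{proof}
Take $p$ kernels of $\cK$ at pairwise distances greater than $\eta$.
It suffices to show $p\le(10B/\eta)^{2d}$, since a maximal such set is a cover.
We may assume $p\ge e^d$.
Then $s=\lceil(4B/\eta)\log p\rceil$ satisfies $d\le s\le(5B/\eta)\log p$.

Draw $s$ independent triples $(x_{ij},x_{ik},t)$, choosing $i,j,k$ and
$t\in[-B,B]$ uniformly.
The indicators of $K$ and $K'$ differ on one such triple with probability
$\Delta(K,K')/(2B)$.
So the probability that some two of the $p$ kernels agree on all triples is at
most $\binom p2e^{-s\eta/(2B)}<1$.
Hence some $s$ triples carry $p$ different patterns, and $p\le(es/d)^d$.
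For $v=p^{1/(2d)}$ this gives
$v^2\le(10B/\eta)\,e\log v\le(10B/\eta)\,v$, that is, $v\le10B/\eta$.
\qed
\end{proof}

We use the lemma with $\eta=(\gamma\epsilon/8)^2$.
By concavity of the square root, every sample $z$ has a set $\tilde\cK_z$ of at
most $M_\epsilon$ kernels such that each $K\in\cK$ has a
$\tilde K\in\tilde\cK_z$ with
\begin{equation}
\frac1n\sum_{i=1}^n\frac1\gamma\sqrt{\Delta_{\bx_i}(K,\tilde K)}\le\frac\epsilon8,
\qquad\text{where}\quad M_\epsilon=\Big(\frac{640R}{\epsilon^2}\Big)^{2d}.
\label{eq:cover}
\end{equation}

\subsection{Rademacher averages}
\label{sec:rad}

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs.
For a bounded nonempty $A\subset\mathbb{R}^N$ put
$\Rad(A)=\E\sup_{a\in A}\frac1N\sum_k\sigma_ka_k$.
We need three textbook facts; their short proofs are recalled in
Appendix~\ref{app}.
In (S) and in Lemma~\ref{lem:dev}, the random variables $\xi_1,\dots,\xi_N$ are
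independent (not necessarily identically distributed), $\cG$ is a class of
$[0,1]$-valued functions, and $D$ is either of the two quantities
$\sup_{g\in\cG}\pm\sum_k(\E g(\xi_k)-g(\xi_k))$.
\begin{description}
\item[(S)] \emph{Symmetrization.} If $\Phi$ is convex and nondecreasing, then
\[
\E\,\Phi(D)\le\E\,\Phi(S),\qquad\text{where}\quad
S=S(\sigma,\xi)=\sup_{g\in\cG}\sum_k\sigma_k\big(2g(\xi_k)-1\big).
\]
\item[(B)] \emph{Bounded differences.} If flipping one sign changes $f(\sigma)$
by at most $2$, then $\E e^{tf}\le e^{t\E f+Nt^2/2}$ for all $t>0$.
\item[(C)] \emph{Contraction.} If $f_1,\dots,f_N:\mathbb{R}\to\mathbb{R}$ are
$L$-Lipschitz, then $\Rad\{(f_k(a_k))_k:a\in A\}\le L\Rad(A)$.
\end{description}

We pass from errors to Lipschitz losses by the ramps
$\psi_0(u)=\min\{1,\max\{0,1-u/\gamma\}\}$ and $\psi_1(u)=\psi_0(u-\gamma)$.
They are $1/\gamma$-Lipschitz, and
\begin{equation}
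\ind{u\le0}\le\psi_0(u)\le\ind{u<\gamma}\le\psi_1(u)\le\ind{u<2\gamma}.
\label{eq:ramp}
\end{equation}
For either ramp $\psi$, any $K\in\cK$ and any $m$ examples, (C),
\eqref{eq:support} and
$\E\,\sigma^\top K_\bx\sigma=\operatorname{tr}K_\bx\le mB$ give
\begin{equation}
\Rad\big\{(\psi(y_jh(x_j)))_{j=1}^m:h\in\cF_K\big\}
\le\frac1{\gamma m}\E\sqrt{\sigma^\top K_\bx\sigma}\le\sqrt{\frac Rm}.
\label{eq:single}
\end{equation}

The last lemma handles a class that, on every sample, is close to a union of a
few sets with small Rademacher average.

\begin{lemma}
\label{lem:dev}
Suppose that for every value of $\xi=(\xi_1,\dots,\xi_N)$ there are at most $M$
sets $A_l\subset[0,1]^N$ with $\Rad(A_l)\le\rho$ such that each $g\in\cG$
satisfies $\frac1N\sum_k|g(\xi_k)-a_k|\le\alpha$ for some $a\in\bigcup_lA_l$.
Then for all $t>0$,
\[
\Pr\{D/N>2\rho+2\alpha+t\}\le Me^{-Nt^2/2}.
\]
\end{lemma}
\begin{proof}
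Fix $\xi$ and let $S_l=\sup_{a\in A_l}\sum_k\sigma_k(2a_k-1)$, so that
$S\le2N\alpha+\max_lS_l$.
Each $S_l$ has mean at most $2N\rho$ and changes by at most $2$ when one sign is
flipped.
By (B),
\[
\E_\sigma e^{tS}\le e^{2tN\alpha}\sum_l\E_\sigma e^{tS_l}
\le Me^{tN(2\rho+2\alpha)+Nt^2/2}.
\]
By (S) the right side also bounds $\E e^{tD}$, and Markov's inequality gives the
claim.
\qed
\end{proof}

\section{Multi-task Kernel Learning}
\label{sec:mt}

We first apply Lemma~\ref{lem:dev} to the $nm$ individual examples.

\begin{theorem}
\label{thm:mt}
Let $P_1,\dots,P_n$ be arbitrary and $m\ge64R/\epsilon^2$.
With probability at least $1-2M_\epsilon e^{-nm\epsilon^2/8}$,
\begin{equation}
\forall\bh\in\mathbb{H}^n:\quad
er^{2\gamma}(\bh)+\epsilon\ \ge\ \her^\gamma_z(\bh)\ \ge\ er(\bh)-\epsilon.
\label{eq:mt}
\end{equation}
\end{theorem}
\begin{proof}
Fix a ramp $\psi$.
Let $\xi_{ij}=(i,x_{ij},y_{ij})$, and let $\cG$ consist of the functions
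$g_\bh(i,x,y)=\psi(yh_i(x))$ for $\bh\in\mathbb{H}^n$.
Given $z$, take the sets
\[
A_{\tilde K}=\big\{(g_\bh(\xi_{ij}))_{i,j}:\ \bh\in\cF_{\tilde K}^n\big\},
\qquad\tilde K\in\tilde\cK_z .
\]
Each is a product of $n$ sets as in~\eqref{eq:single}.
Its Rademacher average is the mean of theirs, and so is at most
$\sqrt{R/m}\le\epsilon/8$.

For $\bh\in\cF_K^n$ choose $\tilde K$ by~\eqref{eq:cover} and apply
Lemma~\ref{lem:dual} to each $h_i$ on $\bx_i$.
As $\psi$ is $1/\gamma$-Lipschitz, the resulting $\tilde\bh\in\cF^n_{\tilde K}$
satisfies
$\frac1{nm}\sum_{i,j}|g_\bh(\xi_{ij})-g_{\tilde\bh}(\xi_{ij})|\le\epsilon/8$.

So Lemma~\ref{lem:dev} applies with $N=nm$, $\rho=\alpha=\epsilon/8$ and
$t=\epsilon/2$, and gives
$\Pr\{D/N>\epsilon\}\le M_\epsilon e^{-nm\epsilon^2/8}$.
By~\eqref{eq:ramp}, $D/N$ bounds $er(\bh)-\her^\gamma_z(\bh)$ if we take $\psi_0$
and the sign $+$, and it bounds $\her^\gamma_z(\bh)-er^{2\gamma}(\bh)$ if we take
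$\psi_1$ and the sign $-$.
\qed
\end{proof}

It remains to compare constants.
Theorem~3 of~\cite{PB}, solved for the confidence parameter, says that for
$m>2/\epsilon^2$ the event~\eqref{eq:mt} fails with probability at most
\[
\delta_{\rm mt}=2^{n+2}\Big(\frac{128en^2m^3R}{d}\Big)^{d}
(128mR)^{256Rn\log\frac{em}{8\sqrt R}}\;e^{-nm\epsilon^2/8}.
\]
This formula comes from Sauer-type estimates, and it tacitly assumes that the
base of the second factor stays above $1$ and the exponent of the third above
$0$.
Without such a restriction the statement is false,\footnote{Let $n=1$, let $P_1$
be uniform on $[0,1]\times\{1\}$, and let $\cK$ contain
$K(x,x')=\frac B2(1+\ind{x=x'})$.
If $R\ge8m+2$, then $\cF_K$ contains the function equal to $\gamma$ on the sample
and to $-\gamma$ elsewhere, so~\eqref{eq:mt} always fails.
Yet $\delta_{\rm mt}\to0$ if $R\to\infty$ or $d\to\infty$ with the other
parameters fixed.}
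so we make the range explicit.

\begin{corollary}[Theorem 3 of~\cite{PB}]
\label{cor:mt}
If $m\ge3\sqrt R$ and $d\le128n^2m^3R$, then~\eqref{eq:mt} holds with probability
at least $1-\delta_{\rm mt}$.
\end{corollary}
\begin{proof}
We may assume $\delta_{\rm mt}<1$.
Its first three factors are at least $1$, so each is less than
$e^{nm\epsilon^2/8}$.
Since $\log(3e/8)>1/64$ and $\log128>4$, the third factor is at least $e^{16Rn}$.
Hence $m>128R/\epsilon^2$ and Theorem~\ref{thm:mt} applies.
The second factor is at least $e^d$, so $d<nm$.
Its base is therefore at least $128em^2\ge(5m)^2\ge(640R/\epsilon^2)^2$, which
gives $2M_\epsilon e^{-nm\epsilon^2/8}\le\delta_{\rm mt}$.
\qed
\end{proof}

\noindent\textbf{Discussion:}
\begin{enumerate}
\item In Theorem~\ref{thm:mt} we have $M_\epsilon\le(10m)^{2d}$.
So~\eqref{eq:mt} holds with probability at least $1-\delta$ for
\[
\epsilon=\max\left\{8\sqrt{\frac{B}{\gamma^2m}},\
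\sqrt{\frac{16d\log(10m)+8\log(2/\delta)}{nm}}\right\}.
\]
The second term is the price of learning the kernel, and it vanishes as $n$
grows.
The first is the rate for a known kernel, without the two logarithmic factors it
carries in~\cite{PB}.
\item The pseudodimension is not multiplied by $B/\gamma^2$ because the union
over kernels is taken on the $[0,1]$-valued losses.
Contraction is applied only after the kernel has been fixed.
\end{enumerate}

\section{Lifelong Kernel Learning}
\label{sec:ll}

We now apply Lemma~\ref{lem:dev} to the $n$ training sets, with the same cover.
The multi-task result is not used.

\begin{theorem}
\label{thm:ll}
Let $Q$ be any environment and $m\ge64R/\epsilon^2$.
With probability at least $1-2M_\epsilon e^{-n\epsilon^2/8}$,
\begin{equation}
\forall K\in\cK:\quad
er^{2\gamma}(\cF_K)+\epsilon\ \ge\ \her^\gamma_z(\cF_K)\ \ge\ er(\cF_K)-\epsilon.
\label{eq:ll}
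\end{equation}
The condition on $m$ is needed only for the right inequality.
\end{theorem}
\begin{proof}
Fix a ramp $\psi$.
The training sets $\xi_i=\bz_i$ are i.i.d., each obtained by drawing $P\sim Q$
and then $m$ examples from $P$.
Let $\cG$ consist of the functions
\[
g_K(\bz_i)=\inf_{h\in\cF_K}\frac1m\sum_{j=1}^m\psi(y_{ij}h(x_{ij})),\qquad K\in\cK.
\]
Lemma~\ref{lem:dual}, used in both directions, gives
$|g_K(\bz_i)-g_{\tilde K}(\bz_i)|\le\frac1\gamma\sqrt{\Delta_{\bx_i}(K,\tilde K)}$.
By~\eqref{eq:cover}, Lemma~\ref{lem:dev} therefore applies to the one-point sets
$\{(g_{\tilde K}(\bz_i))_i\}$, $\tilde K\in\tilde\cK_z$, with $N=n$, $\rho=0$,
$\alpha=\epsilon/8$ and $t=\epsilon/2$.
For either sign, with probability at least $1-M_\epsilon e^{-n\epsilon^2/8}$,
\begin{equation}
\forall K\in\cK:\quad
\pm\Big(\E g_K-\frac1n\sum_{i=1}^ng_K(\bz_i)\Big)\le\frac{3\epsilon}4.
\label{eq:tasks}
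\end{equation}

The mean $\E g_K$ involves only one kernel.
Let $L_P(K)=\inf_{h\in\cF_K}\E_P\,\psi(yh(x))$.
Then
\begin{equation}
L_P(K)-2\sqrt{R/m}\ \le\ \E_{\bz\sim P^m}\,g_K(\bz)\ \le\ L_P(K).
\label{eq:bias}
\end{equation}
The upper bound holds because the mean of an infimum is at most the infimum of
the means.
For the lower bound note that
\[
L_P(K)-g_K(\bz)\le\sup_{h\in\cF_K}
\Big(\E_P\,\psi(yh(x))-\frac1m\sum_{j=1}^m\psi(y_jh(x_j))\Big).
\]
By (S) with $\Phi(u)=u$ and by~\eqref{eq:single}, the right side has mean at most
$2\sqrt{R/m}$.

Average~\eqref{eq:bias} over $P\sim Q$ and combine it with~\eqref{eq:ramp}
and~\eqref{eq:tasks}.
For $\psi_0$ and the sign $+$, using $2\sqrt{R/m}\le\epsilon/4$, we get
\[
er(\cF_K)\le\E g_K+\frac\epsilon4\le\frac1n\sum_{i=1}^ng_K(\bz_i)+\epsilon
\le\her^\gamma_z(\cF_K)+\epsilon.
\]
For $\psi_1$ and the sign $-$, with no condition on $m$, we get
\[
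\her^\gamma_z(\cF_K)\le\frac1n\sum_{i=1}^ng_K(\bz_i)\le\E g_K+\epsilon
\le er^{2\gamma}(\cF_K)+\epsilon.
\]
\qed
\end{proof}

Theorem~5 of~\cite{PB}, in its corrected form, says that for $n,m>8/\epsilon^2$
and some absolute constant $C$ the event~\eqref{eq:ll} fails with probability at
most
\begin{align*}
\delta_{\rm ll}={}&2^{n+2}\Big(\frac{512en^2m^3R}{d}\Big)^{d}
(512mR)^{1024Rn\log\frac{em}{16\sqrt R}}\;e^{-nm\epsilon^2/32}\\
&+4\Big(32Cn^5d^5\Big(\frac{64\sqrt R}{\epsilon}\Big)^{17}\Big)^{d}
e^{-n\epsilon^2/128}.
\end{align*}

\begin{corollary}[Theorem 5 of~\cite{PB}]
Let $C=1$.
If $m\ge6\sqrt R$ and $d\le512n^2m^3R$, then~\eqref{eq:ll} holds with probability
at least $1-\delta_{\rm ll}$.
If only $yh(x)<0$ counts as an error, as in~\cite{PB}, this is true for all $m$
and $d$.
\end{corollary}
\begin{proof}
Since $M_\epsilon\le(64\sqrt R/\epsilon)^{4d}$, the second summand of
$\delta_{\rm ll}$ alone exceeds $2M_\epsilon e^{-n\epsilon^2/8}$.
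In the stated range the first summand is at least $e^{64Rn-nm\epsilon^2/32}$, by
the estimates used for Corollary~\ref{cor:mt}.
So either $\delta_{\rm ll}\ge1$, or $m>64R/\epsilon^2$ and Theorem~\ref{thm:ll}
applies.
If only $yh(x)<0$ counts as an error, then $er(\cF_K)=0$ because $0\in\cF_K$.
Only the left inequality of~\eqref{eq:ll} is then needed, and
Theorem~\ref{thm:ll} provides it for every $m$.
\qed
\end{proof}

\noindent\textbf{Discussion:}
\begin{enumerate}
\item For accuracy $\epsilon$ and confidence $1-\delta$ it suffices that
\[
m\ge\frac{64B}{\gamma^2\epsilon^2}\qquad\text{and}\qquad
n\ge\frac8{\epsilon^2}\Big(2d\log\frac{640B}{\gamma^2\epsilon^2}+\log\frac2\delta\Big).
\]
The number of examples per task depends on neither $d$ nor $\delta$.
\item The task distributions enter only through~\eqref{eq:bias}, which compares
expectations for a fixed kernel.
No union bound is needed there, and this is why a cover built on the observed
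inputs is enough.
\end{enumerate}

\section{Conclusions}

A kernel determines the support function of its set of predictors, so kernels
that are close on average yield predictors that are close on average.
With this fact, both main theorems of~\cite{PB} follow from one empirical cover
and one deviation inequality.
The two settings differ mainly in what is counted as an observation, which
explains why the cost of learning the kernel is divided by $nm$ in the first and
by $n$ in the second.

\appendix
\section{Proofs of the standard facts}
\label{app}

These are the usual proofs of the three facts in Section~\ref{sec:rad};
see~\cite{LT,McDiarmid} and~\cite[Chapter~26]{SSBD}.

\smallskip\noindent\textbf{(S)}
Let $\xi'$ be an independent copy of $\xi$.
Exchanging $\xi_k$ and $\xi'_k$ preserves their joint law.
So Jensen's inequality, monotonicity and convexity give, in turn,
\begin{align*}
\E\,\Phi(D)&\le\E\,\Phi\Big(\sup_{g}\sum_k\sigma_k\big(g(\xi'_k)-g(\xi_k)\big)\Big)\\
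&\le\E\,\Phi\big(\tfrac12S(\sigma,\xi')+\tfrac12S(-\sigma,\xi)\big)\le\E\,\Phi(S).
\end{align*}

\noindent\textbf{(B)}
Write $f=\bar f+\sigma_Nc$, where $\bar f$ and $c$ depend only on the other signs
and $|c|\le1$.
Then $\E_{\sigma_N}e^{tf}=e^{t\bar f}\cosh(tc)\le e^{t\bar f+t^2/2}$.
The function $\bar f$ satisfies the hypothesis in $N-1$ signs and has the same
mean as $f$, so the claim follows by induction.

\smallskip\noindent\textbf{(C)}
Replace $f_k(a_k)$ by $La_k$ for one $k$ at a time.
Fix the other signs and let $b(a)$ be the sum of the other terms.
Then
\begin{align*}
\E_{\sigma_k}\sup_a\big(b(a)+\sigma_kf_k(a_k)\big)
&=\tfrac12\sup_{a,a'}\big(b(a)+b(a')+f_k(a_k)-f_k(a'_k)\big)\\
&\le\tfrac12\sup_{a,a'}\big(b(a)+b(a')+L|a_k-a'_k|\big).
\end{align*}
By symmetry in $a$ and $a'$ the absolute value can be dropped, so the last
expression equals $\E_{\sigma_k}\sup_a(b(a)+\sigma_kLa_k)$.
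\qed

\end{document}
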